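\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\C{\mathbb C}
\def\R{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spect}{spect}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\coker}{coker}

\begin{document}
\title[Wiener-Hopf indices under static output feedback]
{Generic Wiener-Hopf indices of rational and algebraic matrix
functions under static output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Wiener-Hopf indices of a matrix function are all of
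one sign after almost every static output feedback and change of
feedthrough that leave it invertible on the contour. The function is
assumed continuous on the contour and either (i) piecewise algebraic or
(ii) meromorphic, with finitely many poles, on one side of it. For a
rational function which is not a composition with a scalar rational map
of degree at least two, a generic feedthrough suffices, and we give the
indices in closed form. We apply the results to minimal factorization,
to even and odd functions, and to block Toeplitz matrices with a generic
diagonal block.
\end{abstract}

\section{Introduction}

A scalar function has a canonical Wiener-Hopf factorization exactly when
its winding number is zero. For matrix functions this criterion fails:
one needs the partial indices, and no general method for finding them is
known, see \cite{KAMR}. We show that for large classes of functions,
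static output feedback restores the scalar criterion.
\vskip 0.2cm

By a {\em contour} we mean a smooth, positively oriented Jordan curve
$\Gamma\subset\C$. Its interior is denoted by $\Omega$. A continuous
invertible $p\times p$-valued function $\Phi$ on $\Gamma$ factors as
\begin{equation}\label{WH}
\Phi=\Phi_-\Lambda\Phi_+,\qquad
\Lambda(s)=\diag\{(s-a)^{\kappa_1},\ldots,(s-a)^{\kappa_p}\},
\end{equation}
where $a\in\Omega$, the functions $\Phi_+^{\pm1}$ are analytic in
$\Omega$, and $\Phi_-^{\pm1}$ are analytic outside $\Gamma$, infinity
included. The integers $\kappa_i$ are the (right) {\em partial indices}.
Their sum $w$ is the winding number of $\det\Phi$. The factorization is
{\em canonical} if all $\kappa_i$ vanish. We call $\Phi$ {\em mixed} if
it has both a positive and a negative index. The mixed functions are
precisely those for which Coburn's lemma \cite{Co} fails, that is, the
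Toeplitz operator has both a kernel and a cokernel.
\vskip 0.2cm

Applying to a $p\times p$-valued function $F$ a static output feedback
$K$, and then adding a feedthrough $D$, one obtains
\[
\Phi_{K,D}:=D+(I-FK)^{-1}F,\qquad K,D\in\C^{p\times p}.
\]
The pair $(K,D)$ is {\em admissible} if $I-FK$ and $\Phi_{K,D}$ are
invertible on $\Gamma$. Throughout, {\em generic} means outside the zero
set of some non-zero polynomial.
\vskip 0.2cm

Alpay and Lewkowicz \cite{AL1} asked when static output feedback can
supply a function with a spectral factorization that it lacks. They
treated rational functions which are positive semidefinite on $i\R$.
There positivity rules out non-zero indices, and the issue is to move
poles off the axis. Without positivity the indices become the obstacle,
and they are our subject.
\vskip 0.2cm

A non-constant rational matrix function $F$ is {\em decomposable} if
$F=H\circ\varphi$, with $H$ rational and $\varphi$ a scalar rational
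function of degree at least two. Otherwise it is {\em indecomposable}.
By L\"uroth's theorem, $F$ is indecomposable if and only if its entries
generate the field $\C(s)$, or equivalently $F$ is one-to-one outside a
finite set.

If $F$ is rational of McMillan degree $n\ge1$ and vanishes at infinity,
we fix a minimal realization
\begin{equation}\label{real}
F(s)=C(sI_n-A)^{-1}B.
\end{equation}
A contour avoiding $\spect(A)$ splits it into a part
$(A_{\rm in},B_{\rm in},C_{\rm in})$ with spectrum in $\Omega$ and a part
$(A_{\rm out},B_{\rm out},C_{\rm out})$ with spectrum outside. Put
$c_0=o_0=0$ and
\[
c_k:=\rank\begin{pmatrix}B_{\rm out}&A_{\rm out}B_{\rm out}&\cdots&
A_{\rm out}^{k-1}B_{\rm out}\end{pmatrix},\qquad
o_k:=\rank\left(\begin{smallmatrix}C_{\rm in}\\ \vdots\\
C_{\rm in}A_{\rm in}^{k-1}\end{smallmatrix}\right).
\]
We can now state the main result.

\begin{theorem}\label{main}
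{\bf A}. Let $F$ in \eqref{real} be indecomposable. For generic $D$ the
following holds simultaneously for all contours that avoid the poles and
zeros of $D+F$. The function $D+F$ is not mixed, and its indices are
determined by their sum $w$ through
\begin{equation}\label{formula}
\sum_{i=1}^p\min(k,|\kappa_i|)=
\begin{cases}\min(w,c_k)&w\ge0,\\ \min(|w|,o_k)&w\le0,\end{cases}
\qquad k=1,2,\ldots
\end{equation}
Conversely, if $F$ is decomposable and $\max(\rank B,\rank C)\ge2$, then
for some contour \eqref{formula} fails on a non-empty open set of
matrices $D$.
\vskip 0.2cm

{\bf B}. Let $F$ be a continuous $p\times p$-valued function on a
contour $\Gamma$, satisfying one of the following conditions.
\begin{itemize}
\item[(i)] $F$ is piecewise algebraic: after finitely many points are
removed from $\Gamma$, on each remaining arc the entries of $F$ are
analytic branches of algebraic functions.
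\item[(ii)] $F$ extends to one side of $\Gamma$ as a meromorphic
function with finitely many poles, continuous up to $\Gamma$.
\end{itemize}
Then the pairs $(K,D)$ for which $\Phi_{K,D}$ is mixed form a nowhere
dense analytic subset of the set of admissible pairs. In particular they
have measure zero.
\vskip 0.2cm

{\bf C}. Let $F$ be any function of the form \eqref{real}. For generic
$(K,D)$, the $n$ poles and the $n$ zeros of $\Phi_{K,D}$ are $2n$
distinct points. For every ordering $\mu_1,\ldots,\mu_n$ of the poles
and every ordering $\lambda_1,\ldots,\lambda_n$ of the zeros, there is a
unique factorization
\begin{equation}\label{complete}
\Phi_{K,D}=\Theta_1\cdots\Theta_nD,\qquad
\Theta_k(s)=I+\frac{R_k}{s-\mu_k},
\end{equation}
with $\rank R_k=1$ and $\det\Theta_k(s)=\frac{s-\lambda_k}{s-\mu_k}$.
\end{theorem}

Part {\bf B} should be set against the theorem of Gohberg, Krein and
Bojarski \cite{GK}, \cite{Bo}: the functions whose indices differ by at
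most one form an open dense set. That theorem allows perturbations from
the whole function space. Here the perturbations come from a single
family with $2p^2$ parameters, or $p^2$ in part {\bf A}, whatever the
degree of the function and the size of its indices. In part {\bf B}
neither $K$ nor $D$ can be omitted, and one cannot conclude that the
indices differ by at most one, see Example \ref{Ex:sharp}. We do not
know whether part {\bf B} holds for every continuous $F$.
\vskip 0.2cm

As a first consequence we obtain a counterpart of
\cite[Proposition 1.2]{AL1} in which no positivity or symmetry is
assumed.

\begin{proposition}\label{small}
Let $F$ be as in Theorem \ref{main} {\bf B} and invertible on $\Gamma$.
There exist arbitrarily small $K,D$ for which $\Phi_{K,D}$ has a
canonical factorization, if and only if the winding number of $\det F$
is zero. If $F$ is rational and indecomposable, one may in addition
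require $D=0$, or instead require $K=0$.
\end{proposition}

The imaginary axis is covered too. In part {\bf A} one takes a contour
enclosing the poles and zeros in the right half plane. In part {\bf B}
one maps $i\R\cup\{\infty\}$ onto a circle by a M\"obius transformation,
so $F$ has to be continuous at infinity.
\vskip 0.2cm

Section \ref{Sec:2} discusses earlier work and collects the tools. Part
{\bf A} is proved in Section \ref{Sec:A}, the two cases of part {\bf B}
in Sections \ref{Sec:alg} and \ref{Sec:mer}, and part {\bf C} in Section
\ref{Sec:C}. In Section \ref{Sec:appl} we prove Proposition \ref{small}
and turn to even and odd functions and to block Toeplitz matrices.

\section{Background and perspective}\label{Sec:2}

The indices of an individual rational function can be computed from a
realization, see \cite{BGK} and more recently \cite{GKR}. These
computations involve the mutual position of spectral subspaces of $A$
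and of $A-BD^{-1}C$, or the solution of matrix equations. In
\eqref{formula}, by contrast, $D$ enters only through the number of
zeros in $\Omega$. When all poles lie on one side of $\Gamma$ and all
zeros on the other, \eqref{formula} reduces to the classical
identification of factorization indices with controllability or
observability indices \cite{FW}. Approximate factorization near a
function with unstable indices is studied in \cite{MR}. In economics,
Onatski \cite{On} used the Gohberg-Krein-Bojarski theorem to justify a
winding number criterion, and Sims \cite{Si} objected that its
genericity need not pass to restricted families of models.
\vskip 0.2cm

Write $L^2(\Gamma)=E^2_+\oplus E^2_-$, where $E_+^2$ is the
Hardy-Smirnov space of $\Omega$ and $E_-^2$ is that of the exterior,
with functions vanishing at infinity. Let $P$ be the projection onto
$E_+^2$ along $E^2_-$, and let $T_\Phi x=P(\Phi x)$ be the Toeplitz
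operator on $(E_+^2)^p$. We write $t_+:=\max(t,0)$. The following is
classical, see \cite{CG}, \cite{LS}.

\begin{theorem}\label{classical}
Let $\Phi$ be continuous and invertible on a contour $\Gamma$.
\begin{itemize}
\item[(i)] A factorization \eqref{WH} exists with $\Phi_\pm^{\pm1}$ of
class $E^2$, and the indices are unique up to order. The operator
$T_\Phi$ is Fredholm, with
\[
\dim\ker T_\Phi=\sum(-\kappa_i)_+,\qquad
\dim\coker T_\Phi=\sum(\kappa_i)_+ .
\]
\item[(ii)] If $\Phi$ is H\"older continuous, the factors and their
inverses are continuous up to $\Gamma$. If $\Phi$ is rational, they are
rational.
\item[(iii)] If $\Phi$ depends holomorphically, in the supremum norm, on
a parameter in an open subset of $\C^N$, then the parameters for which
$\Phi$ is mixed form an analytic subset.
\end{itemize}
\end{theorem}

For (iii), a Schur complement reduces $T_\Phi$ locally to a finite
holomorphic matrix with the same kernel and cokernel dimensions, and
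$\Phi$ is mixed where this matrix is not of full rank.
\vskip 0.2cm

It is convenient to trade $(K,D)$ for two feedback gains.

\begin{observation}\label{two}
For invertible $D$ put $K_0:=K$ and $K_1:=K-D^{-1}$. Then
$\Phi_{K,D}=WD$, where
\begin{equation}\label{W}
W:=(I-FK_0)^{-1}(I-FK_1)=I+(I-FK_0)^{-1}F(K_0-K_1).
\end{equation}
In particular, $\Phi_{K,D}$ and $W$ have the same indices.
\end{observation}

The change of parameters is birational, and $W$ makes sense also when
$K_0-K_1$ is singular. Our proofs all rest on the pairs whose difference
has rank one, for which the problem is essentially scalar.
\vskip 0.2cm

From the theory of algebraic curves we borrow the theorem behind Harris'
uniform position principle: a general hyperplane section of an
irreducible complex projective curve has the full symmetric group as
monodromy group, see \cite{Ha} and \cite[Chapter III, \S1]{ACGH}. For
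rational curves it reads as follows.

\begin{theorem}\label{Harris}
Let $q_0,\ldots,q_p$ be polynomials without a common zero, with
$n=\deg q_0>\deg q_i$ for $i\ge1$, such that the ratios $q_i/q_0$
generate $\C(s)$. Then every permutation of the roots of
$q_0-\sum_{i\ge1}v_iq_i$ is produced by a closed path of vectors
$v\in\C^p$ along which the roots stay distinct.
\end{theorem}

Finally, we need a standard transversality statement.

\begin{lemma}\label{simple}
Let $M,N$ be holomorphic $p\times p$-valued functions on a Riemann
surface $X$ with finitely many components, and let $\rank(M\ \ N)=p$
everywhere. For almost every $K$, the zeros of $\det(M-NK)$ are simple
and avoid a prescribed finite subset of $X$.
\end{lemma}

{\bf Proof}\quad
Put $E=M-NK$ and consider the equation $\eta E(\xi)=0$ in the unknowns
$(\xi,[\eta],K)\in X\times\mathbb P^{p-1}\times\C^{p\times p}$. At a
solution $\eta N(\xi)\ne0$, so the derivative with respect to $K$ is
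onto. For fixed $\xi$ the solutions therefore have dimension at most
$p^2-1$, and almost no $K$ produces a zero at $\xi$.

By Sard's theorem, for almost every $K$ the derivative
$(\dot\xi,\dot\eta)\mapsto\dot\eta E(\xi)+\dot\xi\,\eta E'(\xi)$ is onto
at every solution. Then $\ker E(\xi)$ is spanned by one vector $x$, and
$\eta E'(\xi)x\neq0$. As $\adj E(\xi)$ is a non-zero multiple of
$x\eta$, this says that $(\det E)'(\xi)\ne0$.
\qed
\vskip 0.2cm

For $F$ in \eqref{real} we write
\[
A_K:=A+BKC,\qquad
\mathcal U:=\{K~:~A_K\text{ has $n$ distinct eigenvalues}\}.
\]
If $F=M^{-1}N$ is a left coprime polynomial fraction, then $\det(M-NK)$
is a constant multiple of $\det(sI-A_K)$. So Lemma \ref{simple} recovers
the known fact that a generic $K$ lies in $\mathcal U$ and moves all the
poles, see \cite{DW} and also \cite{AL1}, \cite{AL2}.

\section{Proof of Theorem \ref{main} {\bf A}}\label{Sec:A}

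Let $\widetilde{\mathcal U}$ be the variety of tuples
$(K,\lambda_1,\ldots,\lambda_n)$, where $K\in\mathcal U$ and the
$\lambda_l$ are the eigenvalues of $A_K$ in some order. It is a finite
unramified covering of $\mathcal U$.

\begin{proposition}\label{monodromy}
If $F$ in \eqref{real} is indecomposable, then $\widetilde{\mathcal U}$
is irreducible.
\end{proposition}

{\bf Proof}\quad
The variety is smooth, so it suffices to show that closed paths in
$\mathcal U$ produce all permutations of the eigenvalues. This assertion
is unchanged if $F$ and $K$ are transposed. Fix $K_0\in\mathcal U$ and
let
\[
G:=(I-FK_0)^{-1}F=C(sI-A_{K_0})^{-1}B.
\]
Since $F=(I+GK_0)^{-1}G$, the function $G$ is indecomposable. We claim
that, possibly after transposing, $Gu$ is indecomposable for a generic
column $u$.

Suppose first that $\rank(G(s)-G(t))\ge2$ for some $s,t$. Consider the
triples $(s,t,[u])$, with $s\ne t$ not poles and
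$[u]\in\mathbb P^{p-1}$, for which $(G(s)-G(t))u=0$. The pairs $(s,t)$
where the rank is at least two contribute a set of dimension at most
$2+(p-3)$. Those where it is one lie on a curve and contribute at most
$1+(p-2)$. Those where it is zero are finite in number and contribute at
most $p-1$. Hence only finitely many triples lie over a generic $[u]$,
and $Gu$ is one-to-one outside a finite set.

Suppose next that $\rank(G(s)-G(t))\le1$ for all $s,t$. Letting
$t\to\infty$ gives $\rank G(s)\le1$. Two matrices of rank one, whose
difference has rank at most one, have the same kernel or the same range.
Both alternatives are algebraic conditions on $(s,t)$, so one of them
holds identically. After transposing if necessary, the kernel is
constant. Then $G=gb$ with a constant row $b$ and an indecomposable
column $g$, and $Gu=(bu)g$. The claim follows.

Choose such a $u$ with, in addition, $\ell Bu\ne0$ for each left
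eigenvector $\ell$ of $A_{K_0}$. This is possible by controllability. By
observability, $Gu$ then has a pole at each of the $n$ simple zeros of
$q_0(s):=\det(sI-A_{K_0})$. For a row $v$,
\[
\det(sI-A_{K_0+uv})=q_0(s)-v\,q_0(s)G(s)u .
\]
Theorem \ref{Harris} applies to $q_0$ and the entries of $q_0Gu$, and
gives all permutations.
\qed
\vskip 0.2cm

We next express the indices through $n$ linear functionals, one for each
zero. Let $K=-D^{-1}$ belong to $\mathcal U$, and let $W=I-FK$, so that
$D+F=WD$. The zeros of $W$ are the eigenvalues
$\lambda_1,\ldots,\lambda_n$ of $A_K$. Let $\ell_1,\ldots,\ell_n$ be
corresponding left eigenvectors. Let $\mathcal X\subset\C^n$ be the
spectral subspace of $A$ associated with $\Omega$, and put
$n_{\rm in}=\dim\mathcal X$. The number of zeros in $\Omega$ is
$n_{\rm in}+w$.

For an integer $m$, let $\mathcal N_m$ be the space of rational columns
$x$ without poles in $\overline\Omega$, such that $Wx$ has no finite
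poles outside $\Omega$ and is $O(s^{m-1})$ at infinity. In terms of a
rational factorization $W=W_-\Lambda W_+$, this says that the $i$-th
entry of $W_+x$ is a polynomial of degree less than $m-\kappa_i$. Thus
\begin{equation}\label{dimN}
\dim\mathcal N_m=\sum_i(m-\kappa_i)_+ .
\end{equation}
Let $\mathcal Y_m$ be the space of those functions
\[
y(s)=C(sI-A)^{-1}v+\pi(s),\qquad v\in\mathcal X,\quad
\pi\text{ a polynomial column},
\]
which are $O(s^{m-1})$ at infinity. It does not depend on $K$. By
observability $y$ determines $v$ and $\pi$, and for $k\ge0$,
\begin{equation}\label{dimY}
\dim\mathcal Y_k=n_{\rm in}+pk,\qquad
\dim\mathcal Y_{-k}=n_{\rm in}-o_k .
\end{equation}
On $\mathcal Y_m$ define the functionals
$f_l(y):=\ell_l\big(v+BK\pi(\lambda_l)\big)$, $l=1,\ldots,n$.

\begin{lemma}\label{functionals}
\begin{itemize}
\item[(i)] Multiplication by $W$ maps $\mathcal N_m$ bijectively onto
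the common kernel of those $f_l$ for which $\lambda_l\in\Omega$.
\item[(ii)] The common kernel of all $n$ functionals has dimension
$pm-c_m$ for $m\ge0$, and is zero for $m\le0$.
\end{itemize}
\end{lemma}

{\bf Proof}\quad
(i) For $x\in\mathcal N_m$ put
$v=-\frac1{2\pi i}\int_\Gamma(\zeta I-A)^{-1}BKx(\zeta)\,d\zeta
\in\mathcal X$. By the resolvent identity, $(sI-A)^{-1}(BKx(s)+v)$ is
analytic in $\Omega$. Hence so is $Wx-C(sI-A)^{-1}v$. This function has
no other finite poles, so it is a polynomial and $Wx\in\mathcal Y_m$.

On the other hand, $W^{-1}=I+C(sI-A_K)^{-1}BK$ and
$W^{-1}C(sI-A)^{-1}=C(sI-A_K)^{-1}$. So for $y\in\mathcal Y_m$,
\[
W^{-1}y=\pi+C(sI-A_K)^{-1}(v+BK\pi).
\]
The only possible finite poles are simple ones at the $\lambda_l$. The
residue at $\lambda_l$ is $f_l(y)Cr_l$, where $r_l$ is the right
eigenvector with $\ell_lr_l=1$. By observability $Cr_l\ne0$, and (i)
follows.

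(ii) By the same computation, the common kernel is isomorphic to the
space of polynomial columns $x$ of degree less than $m$ for which $Wx$
has no finite poles outside $\Omega$. This space is zero for $m\le0$.
For $m>0$ write $Kx=\sum_{i<m}u_is^i$. By observability, the condition
is $\sum_{i<m}A_{\rm out}^iB_{\rm out}u_i=0$. As $K$ is invertible, the
dimension is $pm-c_m$.
\qed
\vskip 0.2cm

{\bf The formula}

Fix $m$ and the set $\spect(A)\cap\Omega$, and with them
$\mathcal Y_m$. For $J\subset\{1,\ldots,n\}$ let $r(J)$ be the maximum,
over $\widetilde{\mathcal U}$, of the rank of $\{f_l:l\in J\}$. The rank
drops on an algebraic subset, as one sees by using
$\adj(\lambda_lI-A_K)$ in place of $\ell_l$. By Proposition
\ref{monodromy}, this subset has dimension less than $p^2$. Hence over a
generic $K$ all the maxima are attained, for every ordering of the
eigenvalues.

Relabelling the eigenvalues maps $\widetilde{\mathcal U}$ onto itself,
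so $r(J)$ depends only on $|J|$. Put $r=r(\{1,\ldots,n\})$. Over a
generic $K$ some $r$ of the functionals are independent, and therefore
any $r$ of them are. Thus
\[
r(J)=\min(|J|,r).
\]
There are finitely many subsets of $\spect(A)$. So for generic $K$, or
equivalently generic $D$, this describes the ranks for all contours and
all $|m|\le n$ at once.

Take for $J$ the set of zeros in $\Omega$, so $|J|=n_{\rm in}+w$. Then
$\dim\mathcal N_m$ is the larger of $\dim\mathcal Y_m-|J|$ and the
dimension in Lemma \ref{functionals} (ii). By \eqref{dimN} and
\eqref{dimY}, for $0\le k\le n$,
\[
\sum_i(k-\kappa_i)_+=pk-\min(w,c_k),\qquad
\sum_i(-k-\kappa_i)_+=(-w-o_k)_+ .
\]
For $k=0$ this reads $\sum(-\kappa_i)_+=(-w)_+$, so $W$ is not mixed. If
$w\ge0$, the first identity is \eqref{formula}, because
$(k-\kappa)_+=k-\min(k,\kappa)$. If $w\le0$, the second one is, because
$(|\kappa|-k)_+=|\kappa|-\min(k,|\kappa|)$. For $k>n$ both sides of
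\eqref{formula} equal $|w|$.
\vskip 0.2cm

{\bf The converse}

Let $F=H\circ\varphi$ with $\deg\varphi\ge2$. Choose an invertible
$K\in\mathcal U$ with $\spect(A_K)\cap\spect(A)=\emptyset$. The zeros of
$\det W=\det(I-HK)\circ\varphi$ are finite and simple, and they fill
whole fibers of $\varphi$. So two of them, $\lambda_1\ne\lambda_2$, lie
in one fiber, and $W(\lambda_1)=W(\lambda_2)$. All this persists under
small changes of $K$.

If $\rank B\ge2$, let $\Gamma$ enclose $\lambda_1,\lambda_2$ and no other
zero or pole. Then \eqref{formula} predicts the indices
$1,1,0,\ldots,0$, and so $\dim\mathcal N_1=p-2$. But
$W^{-1}y\in\mathcal N_1$ for each constant $y$ in the range of
$W(\lambda_1)$, which has dimension $p-1$.

If $\rank C\ge2$, let $\Gamma$ enclose all poles and zeros except
$\lambda_1,\lambda_2$. Then \eqref{formula} predicts the indices
$-1,-1,0,\ldots,0$, and so $\mathcal N_{-1}=\{0\}$. But
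$\mathcal N_{-1}$ contains $\frac{x_0}{(s-\lambda_1)(s-\lambda_2)}$ for
$x_0\in\ker W(\lambda_1)$.
\qed

\begin{example}
Let $F(s)=\diag\{s^{-1},s^{-5}\}$, which is indecomposable, and let
$0\in\Omega$. Then $(o_1,\ldots,o_5)=(2,3,4,5,6)$. Take a generic $D$.
If $\Gamma$ encloses $6,5,\ldots,0$ of the six zeros of $D+F$, no matter
which, the indices are respectively
\[
(0,0),\ (0,-1),\ (-1,-1),\ (-1,-2),\ (-1,-3),\ (-1,-4),\ (-1,-5).
\]
The last three are unstable in the sense of \cite{GK}, \cite{Bo}, yet
they survive all small constant perturbations.
\qed
\end{example}

\section{Static output feedback - algebraic functions}\label{Sec:alg}

In this section and the next, a pair $\mathbf K=(K_0,K_1)$ is called
admissible if $I-FK_0$ and $I-FK_1$ are invertible on the contour, and
mixed if $W$ in \eqref{W} is mixed. By Theorem \ref{classical} (iii) and
Observation \ref{two}, part {\bf B} follows once we show that
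\begin{equation}\label{goal}
\text{no non-empty open set of admissible pairs consists of mixed pairs.}
\end{equation}

\begin{observation}\label{rankone}
An admissible pair with $\rank(K_1-K_0)=1$ is not mixed.
\end{observation}

Indeed, by \eqref{W}, $W$ is the identity on the constant hyperplane
$\ker(K_1-K_0)$. In a suitable basis
$W=\left(\begin{smallmatrix}I&*\\0&\delta\end{smallmatrix}\right)$ with
$\delta$ scalar. So $T_W$ has the same kernel and cokernel dimensions as
$T_\delta$, and one of them is zero.
\vskip 0.2cm

A path from a given pair to a pair of this kind may have to cross
non-admissible pairs, where the indices jump. We avoid the jumps by
letting the zeros push the contour ahead of them.
\vskip 0.2cm

{\bf Proof of Theorem \ref{main} B, case (i)}

{\bf Step 1. The moving points.}
Let $\Sigma\subset\C$ be a finite set containing the points removed from
$\Gamma$, and all finite poles and branch points of all branches of the
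algebraic functions involved. The analytic continuations of the pieces
of $F$ form a finite unramified covering $X$ of $\C\setminus\Sigma$,
possibly disconnected, on which $F$ is holomorphic. For a large integer
$e$,
\[
q(s,K):=\prod_{\sigma\in\Sigma}(s-\sigma)^e
\prod_{\xi\in X\text{ over }s}\det(I-F(\xi)K)
\]
is a polynomial in $(s,K)$ which vanishes for $s\in\Sigma$. Note that
$q(s,0)\ne0$ for $s\notin\Sigma$. Let $Z(K)$ be the set of zeros of
$q(\cdot,K)$ outside $\Sigma$.

Call $K$ {\em regular} if $q(\cdot,K)$ has the generic degree and the
generic number of distinct zeros, and $I-FK$ is invertible at the points
of $\Sigma\cap\Gamma$. The regular matrices form a non-empty Zariski
open set. On it the points of $Z(K)$ are locally holomorphic functions
of $K$, which meet neither each other nor $\Sigma$. None of these
functions is constant, since $q(s,\cdot)\not\equiv0$ for
$s\notin\Sigma$. Put
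\[
\mathcal V:=\{(K_0,K_1)~:~K_0,K_1\text{ regular},\
Z(K_0)\cap Z(K_1)=\emptyset\}.
\]

{\bf Step 2. $\mathcal V$ contains a pair whose difference has rank one.}
By Lemma \ref{simple} with $M=I$ and $N=F$, there is a regular $K_0$
such that $\rank(I-FK_0)\ge p-1$ on all of $X$. For a column $u$, a row
$v$ and $\xi\in X$,
\[
\det\big(I-F(\xi)(K_0+uv)\big)=
\det(I-F(\xi)K_0)-v\,\adj(I-F(\xi)K_0)F(\xi)\,u .
\]
This is a non-zero polynomial in $(u,v)$. For if the first term
vanishes, the adjugate equals $x\eta$ with $x\ne0$ and
$\eta=\eta F(\xi)K_0\ne0$, and so $\eta F(\xi)\ne0$. Only finitely many
$\xi$ lie over $Z(K_0)$. Hence $(K_0,K_0+uv)\in\mathcal V$ for small
generic $u,v$.

In particular $\mathcal V$ is the complement of a proper analytic subset
in the connected manifold of regular pairs. So it is open, dense and
connected.
\vskip 0.2cm

{\bf Step 3. Moving the contour.}
Suppose that \eqref{goal} fails on an open set. Choose in it a pair
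$\mathbf K(0)\in\mathcal V$ for which $Z(K_0)\cup Z(K_1)$ is disjoint
from $\Gamma$. This is possible because non-constant holomorphic
functions are open maps. Join it by a smooth path $\mathbf K(t)$,
$0\le t\le1$, within $\mathcal V$, to the pair found in Step 2.

The points of $Z_t:=Z(K_0(t))\cup Z(K_1(t))$ move smoothly, stay
distinct and stay away from $\Sigma$. Extend their velocities to a
smooth time dependent vector field, supported in a compact subset of
$\C\setminus\Sigma$, and let $h_t$ be its flow. Then $h_t(Z_0)=Z_t$. So
$\Gamma_t:=h_t(\Gamma)$ is a contour which avoids $Z_t$, and it agrees
with $\Gamma$ near $\Sigma$.

Define $F_t$ at $h_t(s)\in\Gamma_t\setminus\Sigma$ by continuing the
germ of $F$ at $s$ along the path $\tau\mapsto h_\tau(s)$. Near $\Sigma$
nothing moves, and there $F_t=F$. By homotopy lifting, $F_t(h_t(s))$ is
continuous in $(s,t)$, and $F_t$ is piecewise algebraic on $\Gamma_t$.
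Its Puiseux expansions at the points of $\Sigma\cap\Gamma$ have no
negative powers, so $F_t$ is H\"older continuous. The pair
$\mathbf K(t)$ is admissible for $(\Gamma_t,F_t)$.
\vskip 0.2cm

{\bf Step 4. Continuation.}
Call $t$ {\em bad} if all pairs near $\mathbf K(t)$ are mixed for
$(\Gamma_t,F_t)$. By assumption $t=0$ is bad, and by Observation
\ref{rankone} $t=1$ is not. We reach a contradiction by showing that
badness is locally constant.

Fix $t_0$. By compactness there are a ball $\mathcal B$ around
$\mathbf K(t_0)$ and an interval $J\ni t_0$, open in $[0,1]$, such that
for all $t\in J$ we have $\mathbf K(t)\in\mathcal B$ and every pair in
$\mathcal B$ is admissible for $(\Gamma_t,F_t)$.

For a fixed pair in $\mathcal B$ the indices do not depend on $t\in J$.
To see this, let $W=W_-\Lambda W_+$ on $\Gamma_{t_1}$, $t_1\in J$. The
factors are continuous and invertible up to the contour, and $W$ is
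analytic and invertible in a neighborhood of
$\Gamma_{t_1}\setminus\Sigma$. By Morera's theorem, the identities
\[
W_+=\Lambda^{-1}W_-^{-1}W,\qquad W_-=WW_+^{-1}\Lambda^{-1}
\]
continue the factors and their inverses analytically across
$\Gamma_{t_1}\setminus\Sigma$. The contour moves only within a compact
subset of $\C\setminus\Sigma$. So for $t$ near $t_1$ the same three
functions give a factorization on $\Gamma_t$.

Consequently the mixed pairs in $\mathcal B$ form one and the same
analytic subset $\mathcal M$ for all $t\in J$. A given $t\in J$ is bad
if and only if $\mathcal M=\mathcal B$, and this condition does not
involve $t$.
\qed

\section{Static output feedback - meromorphic functions}\label{Sec:mer}

In case (ii) the contour may be a natural boundary of $F$, so it cannot
be moved. Analytic continuation is replaced by Zariski closure.

\begin{lemma}\label{Cauchy}
Let $\mathcal B_0,\mathcal B_1\subset\C^{p\times p}$ be non-empty open
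sets. To each $K_0\in\mathcal B_0$ assign, in any manner, distinct
numbers $\mu_1,\ldots,\mu_r$ and non-zero columns $x_1,\ldots,x_r$. To
each $K_1\in\mathcal B_1$ assign distinct numbers
$\lambda_1,\ldots,\lambda_r$ and non-zero rows $y_1,\ldots,y_r$. Assume
that always $\lambda_j\ne\mu_i$. Then for some
$(K_0,K_1)\in\mathcal B_0\times\mathcal B_1$,
\[
\det\left(\frac{y_j(K_1-K_0)x_i}{\lambda_j-\mu_i}\right)_{j,i=1}^r\ne0 .
\]
\end{lemma}

{\bf Proof}\quad
Multiplied by $\prod_{i,j}(\lambda_j-\mu_i)$, the determinant becomes a
polynomial $Q$ in all the quantities involved. Let $\mathcal Z_0$ be the
Zariski closure of the assigned tuples $(K_0,\mu,x)$, taken within the
variety of tuples with distinct $\mu_i$ and non-zero $x_i$. Define
$\mathcal Z_1$ in the same way. If the lemma fails, $Q$ vanishes on
$\mathcal Z_0\times\mathcal Z_1$.

Consider triples $(K,u,v)$ of a matrix, a column and a row. Let
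$\mathcal T_0$ consist of those for which some point of $\mathcal Z_0$
over $K$ has $vx_i\ne0$ for all $i$. Let $\mathcal T_1$ consist of those
for which some point of $\mathcal Z_1$ over $K$ has $y_ju\ne0$ for all
$j$. By Chevalley's theorem both sets are constructible. They are
Zariski dense, since for each $K\in\mathcal B_\nu$ the set
$\mathcal T_\nu$ contains $(K,u,v)$ for generic $u,v$. So each contains
a non-empty Zariski open set.

The map $(K,u,v)\mapsto(K+uv,u,v)$ is a polynomial automorphism. Hence
there is $(K,u,v)\in\mathcal T_0$ with $(K+uv,u,v)\in\mathcal T_1$. At
the corresponding point of $\mathcal Z_0\times\mathcal Z_1$, Cauchy's
determinant formula, read as a polynomial identity, gives
\[
Q=\pm\prod_j(y_ju)\prod_i(vx_i)
\prod_{i<j}(\lambda_i-\lambda_j)(\mu_i-\mu_j)\ne0,
\]
a contradiction.
\qed
\vskip 0.2cm

{\bf Proof of Theorem \ref{main} B, case (ii)}

We may assume that $F$ extends to $\Omega$. Otherwise transpose and pass
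to the variable $1/(s-a)$, which only reverses the signs of the indices.
Write $F=M^{-1}N_0+G$, where $M^{-1}N_0$ is a left coprime polynomial
fraction for the sum of the principal parts, and $G$ is analytic in
$\Omega$. With $N=N_0+MG$ we have $\rank(M\ \ N)=p$ on $\Omega$, and
\[
W=E_0^{-1}E_1,\qquad E_\nu:=M-NK_\nu .
\]
Suppose that \eqref{goal} fails. By Lemma \ref{simple} and Rouch\'e's
theorem, we can shrink the open set to a product of balls
$\mathcal B_0\times\mathcal B_1$ on which the zeros
$\mu_1,\ldots,\mu_\alpha$ of $\det E_0$ and
$\lambda_1,\ldots,\lambda_\beta$ of $\det E_1$ in $\Omega$ are simple and
all distinct. Then $w=\beta-\alpha$. Let $x_i$ span $\ker E_0(\mu_i)$,
let $\eta_j$ span the left kernel of $E_1(\lambda_j)$, and put
$y_j=\eta_jN(\lambda_j)$. By the rank condition, $y_j\ne0$.

Let $f\in\ker T_W$. Then $g:=Wf$ belongs to $(E_-^2)^p$. It also extends
to $\Omega$, with at most simple poles at the $\mu_i$ and residues
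proportional to $x_i$. Subtracting the principal parts leaves a function
in $(E^2_+\cap E_-^2)^p=\{0\}$. Thus
\[
g(s)=\sum_i\frac{\gamma_ix_i}{s-\mu_i},\qquad\gamma_i\in\C .
\]
Conversely, for any such $g$ the function $E_0g$ is analytic in
$\Omega$, and $E_1^{-1}E_0g$ is analytic there if and only if
$\eta_jE_0(\lambda_j)g(\lambda_j)=0$ for all $j$. Now
\[
\eta_jE_0(\lambda_j)=\eta_j(E_0-E_1)(\lambda_j)=y_j(K_1-K_0).
\]
So $\ker T_W$ is isomorphic to the kernel of the $\beta\times\alpha$
matrix with entries $y_j(K_1-K_0)x_i/(\lambda_j-\mu_i)$.

The data $(\mu_i,x_i)$ depend only on $K_0$, and $(\lambda_j,y_j)$ only
on $K_1$. By Lemma \ref{Cauchy}, for some pair in
$\mathcal B_0\times\mathcal B_1$ this matrix has rank
$\min(\alpha,\beta)$. For that pair $\dim\ker T_W=(-w)_+$, so it is not
mixed, a contradiction.
\qed

\begin{example}\label{Ex:sharp}
Let $\Gamma$ be the unit circle and $f(s)=s^2+s+s^{-1}-s^{-2}$. The
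curve $f(e^{i\theta})=2\cos\theta+2i\sin2\theta$ is a figure eight, with
winding number $1$ about the point $1$, and $-1$ about the point $-1$.
So $F=\diag\{f-1,f+1\}$ has indices $1,-1$. For small $D$, a constant
similarity takes $D+F$ to $\diag\{f-a_1,f-a_2\}$, with $a_1$ near $1$ and
$a_2$ near $-1$. The indices are still $1,-1$, so $K$ cannot be omitted
from part {\bf B}.

Feedback alone takes $F^{-1}$ to $(F-K)^{-1}$, which is likewise mixed
for small $K$. So $D$ cannot be omitted either.

Finally, if $F(s)=H(s^2)$, all indices of every $\Phi_{K,D}$ are even.
For instance $\diag\{s^2,1\}$ is never brought to the indices $1,1$.
\qed
\end{example}

\section{Minimal factorization}\label{Sec:C}

Minimal factorizations correspond to matching pairs of invariant
subspaces \cite{BGKV}. It is known that a function with simple poles,
invertible at infinity, has at least one factorization into factors of
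degree one, see \cite{BGKR}. The point of part {\bf C} is that all
$(n!)^2$ arrangements occur, for every $F$, after a generic choice of
$(K,D)$. The Cauchy matrix below is familiar from single-input pole
placement \cite{MX}.
\vskip 0.2cm

{\bf Proof of Theorem \ref{main} C}

By \eqref{W}, $W=I+C(sI-A_{K_0})^{-1}B(K_0-K_1)$. For
$K_0,K_1\in\mathcal U$, let $r_i$ be right eigenvectors of $A_{K_0}$
with eigenvalues $\mu_i$, and $\ell_j$ left eigenvectors of $A_{K_1}$
with eigenvalues $\lambda_j$. Then
\begin{equation}\label{displ}
(\lambda_j-\mu_i)\,\ell_jr_i=\ell_jB(K_1-K_0)Cr_i .
\end{equation}
Consider the pairs in $\mathcal U\times\mathcal U$ for which the two
spectra are disjoint and all minors of $(\ell_jr_i)$ are non-zero. They
form a Zariski open set, since the complement is the image of a closed
subvariety of $\widetilde{\mathcal U}\times\widetilde{\mathcal U}$ under
a finite map.

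This set is not empty. Take $K_0\in\mathcal U$ and
$K_1=K_0+\varepsilon uv$, with generic $u,v$ and small
$\varepsilon\ne0$. By minimality $vCr_i\ne0$ and $\ell_jBu\ne0$. So
\eqref{displ} shows that $\lambda_j\ne\mu_i$, and that $(\ell_jr_i)$ is
a Cauchy matrix with rescaled rows and columns. All its minors are
non-zero.

Now take a pair in this set and order the eigenvalues arbitrarily. The
leading minors of $(\ell_jr_i)$ are non-zero. So by Gaussian elimination
there is a basis of $\C^n$ whose $k$-th vector lies in the span of
$r_1,\ldots,r_k$ and is annihilated by $\ell_1,\ldots,\ell_{k-1}$. In
this basis $A_{K_0}$ is upper triangular with diagonal $(\mu_k)$, and
$A_{K_1}$ is lower triangular with diagonal $(\lambda_k)$. Let $b_k$ be
the rows of $B(K_0-K_1)$ and $g_k$ the columns of $C$. Since
$A_{K_0}-A_{K_1}=(b_kg_l)_{k,l}$, the entries of $A_{K_0}$ above the
diagonal are $b_kg_l$, and $b_kg_k=\mu_k-\lambda_k$. Thus our
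realization of $W$ is that of the series connection of the functions
\[
\Theta_k(s)=I+\frac{g_kb_k}{s-\mu_k},\qquad
\det\Theta_k(s)=\frac{s-\lambda_k}{s-\mu_k}.
\]
With Observation \ref{two} this gives \eqref{complete}.

Suppose that $\Theta_1\cdots\Theta_n=\Theta_1'\cdots\Theta_n'$ are two
such factorizations. Then $(\Theta_1')^{-1}\Theta_1$ can have poles only
at $\mu_1$ and $\lambda_1$. It equals
$\Theta_2'\cdots\Theta_n'(\Theta_2\cdots\Theta_n)^{-1}$, which has no
pole at these points. By Liouville's theorem $\Theta_1'=\Theta_1$, and
uniqueness follows by induction.
\qed

\section{Applications - even and odd functions, block Toeplitz matrices}
\label{Sec:appl}

{\bf Proof of Proposition \ref{small}}\quad
Small $K,D$ are admissible and do not change the winding number, which
proves necessity. If $w=0$, a function which is not mixed has all its
indices equal to zero. So sufficiency follows from Theorem \ref{main}
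{\bf B}.

Let $F$ be rational and indecomposable. Pass to the variable
$1/(s-s_0)$, where $s_0$ lies outside $\Gamma$ and is not a pole. This
preserves the indices and turns $F$ into a constant plus a function of
the form \eqref{real}. So Theorem \ref{main} {\bf A} settles the case
$K=0$. For $D=0$, note that $\Phi_{K,0}=(F^{-1}-K)^{-1}$ has a canonical
factorization if and only if its inverse transpose $(F^{-1})^T-K^T$ has
one, and that $(F^{-1})^T$ is indecomposable.
\qed
\vskip 0.2cm

As in \cite{AL1}, write $\Psi^\#(s)=\Psi(-\bar s)^*$, and call $\Psi$
{\em even} if $\Psi^\#=\Psi$ and {\em odd} if $\Psi^\#=-\Psi$. Minimal
symmetric factorizations are well understood for positive semidefinite
even functions \cite{Ra} and for unitary functions \cite{AG}. With an
indefinite metric they can fail to exist, see \cite{AG}. The next result
shows that generic constants produce them.

\begin{corollary}
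Let $F=\Psi$ be of the form \eqref{real}.
\vskip 0.2cm

{\bf A}. Let $\Psi$ be even. For Hermitian $(K,D)$ outside a proper real
algebraic subset, the following holds whenever $\Phi_{K,D}$ has no poles
or zeros on $i\R$. Choose one member of each pair $\{\mu,-\bar\mu\}$ of
poles and of each such pair of zeros. Then $\Phi_{K,D}=GDG^\#$, where $G$
has degree $n/2$, has the chosen poles and zeros, and $G(\infty)=I$.
\vskip 0.2cm

{\bf B}. Let $\Psi$ be odd. For $K$ outside a proper real algebraic
subset of $\C^{p\times p}$, put $J=(K+K^*)^{-1}$ and
$U=(I-\Psi K)^{-1}(I+\Psi K^*)$. Then $UJU^\#=J$, and $U$ is a product
of $n$ factors $\Theta_k$ of degree one with $\Theta_kJ\Theta_k^\#=J$,
whose poles appear in any prescribed order.
\end{corollary}

{\bf Proof}\quad
A complex polynomial which vanishes on all pairs of Hermitian matrices,
or on all pairs $(K,-K^*)$, is zero. So Theorem \ref{main} {\bf C}
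applies in both cases.

{\bf A}. The function $\Phi=\Phi_{K,D}$ is even. List the chosen poles
and zeros first, and write \eqref{complete} as $\Phi=GG_1D$, where $G$
is the product of the first $n/2$ factors. Then
\[
\Phi=\Phi^\#=(DG_1^\#D^{-1})(DG^\#D^{-1})D
\]
splits the poles and zeros in the same way. The Liouville argument of
Section \ref{Sec:C} gives $G_1=DG^\#D^{-1}$.

{\bf B}. Since $K^*JK=K-KJK=KJK^*$, expansion gives
\[
(I+\Psi K^*)J(I-K\Psi)=(I-\Psi K)J(I+K^*\Psi),
\]
which is $UJU^\#=J$. So the zeros of $U$ are the points $-\bar\mu_k$,
where $\mu_k$ are its poles. Now $U$ is the function $W$ for
$(K_0,K_1)=(K,-K^*)$. Factor it with $\lambda_k=-\bar\mu_k$. The
multiplicative map $\Theta\mapsto J(\Theta^\#)^{-1}J^{-1}$ fixes $U$,
and takes each $\Theta_k$ to a factor of the same form with the same
pole and zero. By uniqueness it fixes each $\Theta_k$.
\qed
\vskip 0.2cm

We close with block Toeplitz matrices. Let
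$\Phi(z)=\sum_{|k|\le\alpha}\Phi_kz^k$, and let $q$ be the order of the
pole of $\det(\Phi(z)-\lambda I)$ at $z=0$ for generic $\lambda$. Order
the zeros $z_j(\lambda)$ of $z^q\det(\Phi(z)-\lambda I)$ by increasing
modulus, counting zeros at infinity where the degree drops, and put
\[
\mathcal S:=\{\lambda~:~|z_q(\lambda)|=|z_{q+1}(\lambda)|\}.
\]
Widom \cite{Wi} proved that the spectra of the matrices
$(\Phi_{i-j})_{i,j=1}^N$ converge, as $N\to\infty$, to the union of
$\mathcal S$ and a finite set, under two hypotheses. In the formulation
of Delvaux \cite{De} they are:
\begin{itemize}
\item[(a)] $\mathcal S$ has planar measure zero.
\item[(b)] For all but finitely many $\lambda\notin\mathcal S$, and
$|z_q|<\rho<|z_{q+1}|$, the block matrix
\[
\Big(\frac1{2\pi i}\int_{|z|=\rho}z^{j-k}
(\Phi(z)-\lambda I)^{-1}\frac{dz}z\Big)_{j,k=1}^\alpha
\]
is non-singular.
\end{itemize}
Both can fail. Delvaux verifies them for Hessenberg matrices, and when
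$\mathcal S$ has empty interior and connected complement.

\begin{corollary}
Let $F$ be an indecomposable rational function without poles on the unit
circle, and let $\Phi=D+F$ with generic $D$.
\vskip 0.2cm

{\bf A}. Up to finitely many points, the spectrum of $T_\Phi$ consists
of those $\lambda$ for which $\det(\Phi-\lambda I)$ vanishes somewhere
on the circle or has non-zero winding number.
\vskip 0.2cm

{\bf B}. If $F$ is a Laurent polynomial containing both positive and
negative powers, then $\Phi$ satisfies {\rm(a)} and {\rm(b)}.
\end{corollary}

For instance, this covers $F=F_{-1}z^{-1}+F_1z$ whenever the matrices
$F_{-1}$ and $F_1$ are linearly independent.
\vskip 0.2cm

{\bf Proof}\quad
Change the variable as in the proof of Proposition \ref{small}, and
apply Theorem \ref{main} {\bf A} to $F$ and to $F^T$. A polynomial which
does not vanish at $D$ vanishes at $D-\lambda I$ for only finitely many
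$\lambda$. For all other $\lambda$, on every circle missing $s_0$ on
which $\det(\Phi-\lambda I)$ is finite, non-zero and of winding number
zero, $\Phi-\lambda I$ has canonical factorizations in both orders. This
proves {\bf A}.

For (b), take such a $\lambda\notin\mathcal S$, with $\rho\ne|s_0|$. The
winding number on $|z|=\rho$ is zero. A null vector $(y_k)$ of the block
matrix gives a function $y=\sum_{k=1}^\alpha y_kz^{-k}$ such that
$(\Phi-\lambda I)^{-1}y=x_++x_-$, with $x_+\in(E^2_+)^p$ and
$z^\alpha x_-\in(E_-^2)^p$. Then
\[
(\Phi-\lambda I)z^\alpha x_-
=z^\alpha y-z^\alpha(\Phi-\lambda I)x_+\in(E_+^2)^p .
\]
One canonical factorization now forces $x_-=0$. The other then forces
$x_+=0$, so $y=0$.

For (a), regard the derivative of $\log(z_i/z_j)$, $i\ne j$, with
respect to $D$ in the direction $I$, as a rational function on the
irreducible variety $\widetilde{\mathcal U}$. If it vanished identically
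for one pair $i,j$, then by relabelling it would for all pairs. All
ratios of zeros would then be independent of $\lambda$. This is
impossible: for generic $D$ the determinant has poles at both $0$ and
$\infty$, so as $\lambda\to\infty$ some zeros tend to $0$ and the others
to $\infty$. Hence for generic $D$ these derivatives are non-zero at
$D-\lambda I$ for all but finitely many $\lambda$. Away from those
points, $\mathcal S$ lies locally in the zero sets of finitely many
non-constant harmonic functions $\log|z_i/z_j|$, so it has measure zero.
\qed

\end{document}
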